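# Sharp Image-Size Thresholds for the Gaussian Process Limit of the Deep Image Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Gadelha, Maji and Sheldon showed that a random two-layer convolutional network fed with stationary noise tends to a stationary Gaussian process (GP) when its channel counts go to infinity one after the other. Their theorem concerns a fixed set of pixels. We determine how large the image may be. Consider a network of any fixed depth, with finitely dependent input noise, at least $n$ channels in each layer, and an output of $N$ pixels. Conditionally on the weights, the whole image is within expected relative entropy $O(N/n^2)$ of a stationary GP whose mean and kernel depend on the weights. Averaged over the weights, it is within total variation $O(N/n)$ of the limiting GP. Both bounds are attained, so there are two distinct thresholds, $N\asymp n$ and $N\asymp n^2$. The non-linearities need not be continuous. The bounds require only polynomially small observation noise, and for white-noise inputs the second requires none. We also compare the posterior means of the network and the GP, uniformly in the image size.

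## 1. Introduction

The deep image prior [2] models an image as the output of a convolutional network with a noise input. Cheng et al. [1, Theorem 1] identified its wide limit for a two-layer erf network with $c$ input channels and $H$ filters. If the input has stationary covariance $K_x$, and $c\to\infty$ and then $H\to\infty$, the output converges to a GP with kernel

$$K^{\rm erf}(r)=\frac2\pi\sin^{-1}\frac{K_x(r)}{K_x(0)}.$$

Later work allows simultaneous limits and supplies rates, with the set of pixels held fixed. Images, however, have far more pixels than networks have channels. A statement about the prior of an image should therefore track the number $N$ of pixels together with the smallest channel count $n$.

We show that the GP description fails in two stages. All pixels share the same weights, which perturb the kernel by about $n^{-1/2}$. This becomes visible when $N$ is of order $n$, and the limiting GP is accurate up to that size (Theorem 2). Given the weights, the image remains close to a stationary GP for much longer, until $N$ is of order $n^2$ (Theorem 1). This is our main result. Its relative entropy bound holds for every $N$, with a matching lower bound for ReLU networks.

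The proof reduces the image to windows of bounded size. We multiply the relative score of the image by its covariance matrix. Each coordinate of the product is a conditional expectation of the same quantity for one window, given the input far from that window. We then estimate the local quantity using four copies of the input, where the leading terms cancel exactly.

Our assumptions on the input are stronger than the weak stationarity used in [1]: we require finite-range dependence and finite moments. They cover Gaussian or uniform white noise passed through any finitely supported filter.

## 2. Related work

**Image priors.** The deep image prior is due to Ulyanov et al. [2]. We follow [1] in viewing it as a random field indexed by pixels. Analyses of its behavior under gradient descent, such as [3], address a different question.

**Wide networks and GPs.** The GP limit goes back to Neal [4], and the erf kernel to Williams [5]. Convolutional limits appear in [6, 7, 8], and non-Gaussian convolutional weights are treated in [9]. Agazzi et al. [10] prove a Wasserstein rate $n^{-1/2}$ for Lipschitz tensor programs, with constants that depend on the program and hence on the number of pixels. For fully connected networks on a fixed set of inputs, the optimal rate $1/n$ is known [11, 12, 13]; Celli and Peccati [13] obtain it in multivariate total variation. Functional bounds in weaker metrics are also given in [11]. Statistical mechanics predicts departures from the GP when the number of observations is proportional to the width [14]. Theorem 2 gives the optimal joint dependence on $N$ and $n$ for the deep image prior. The limit theorems just listed average over the weights, so they do not address Theorem 1.

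**Gaussian behavior for fixed weights.** Typical projections of a high-dimensional vector are nearly Gaussian [15, 16]. In one dimension, the Kolmogorov rate is $1/n$ for independent coordinates [17] and $(\log n)/n$ under a second-order correlation condition [18]. Reeves [19] gives relative entropy bounds for noisy projections, which are useful up to roughly logarithmic dimension. Low-dimensional outputs of networks with fixed weights are studied in [20, 21]. Theorem 1 treats $o(n^2)$ dependent outputs jointly, at the optimal rate.

**Borrowed techniques.** Computing moments of a conditional density with independent copies of the input is the method of [19]. Lemma 1 is a low-order version of Hanin's cumulant estimates [22], proved here for convolutions and possibly singular kernels. Second-order expansion in a random covariance is used in [11, 12, 13], and Hermite expansion of kernels in [23]. Our localization combines nested dependency neighborhoods, as in [24], with the projection property of scores familiar from entropic limit theorems [25].

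## 3. GP Approximation of the Whole Image

### 3.1. The Network and Its Kernel

Pixels are indexed by $\mathbb Z^D$ with the sup norm. The input $X$ has $n_0$ channels, which are independent copies of a strictly stationary field $x$. We assume that $x(0)$ has positive variance and moments of all orders. We also assume that $x$ is *$R_0$-dependent*: its restrictions to two sets at distance greater than $R_0$ are independent.

Put $\phi^0=X$ and, for $\ell=1,\dots,L$,

$$g^\ell(t)=\sigma_bW^\ell_*+\frac1{\sqrt{|F_\ell|\,n_{\ell-1}}}\sum_{\nu\in F_\ell}W^\ell_\nu\,\phi^{\ell-1}(t+\nu),\qquad \phi^\ell(t)=h_\ell(g^\ell(t))\in\mathbb R^{n_\ell}.\tag{1}$$

The output is

$$z(t)=\langle v,\psi(t)\rangle,\qquad \psi(t)=\phi^L(t)/\sqrt{n_L}.$$

Here $F_\ell\subset\mathbb Z^D$ is a finite filter support and $\sigma_b\ge0$. All entries of the matrices $W^\ell_\nu$, the biases $W^\ell_*$ and the vector $v$ are independent standard Gaussians, independent of $X$. The non-linearities $h_\ell$ are Borel, polynomially bounded and not a.e. constant, and $h_L$ is not a.e. affine. Other weight variances can be absorbed into $h_\ell$. We write $W$ for the hidden weights, $\theta=(W,v)$, and $n=\min_{0\le\ell\le L}n_\ell$.

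The limiting kernel $K=K^L$ is given by

$$K^0(r)=\mathbb E\,x(0)x(r),\qquad K^\ell(r)=\mathbb E\,h_\ell(g(0))h_\ell(g(r)),\quad g\sim GP(0,\sigma_b^2+K^{\ell-1}).$$

For $|r|>R_0$ it equals a constant $\beta\ge0$. Put $\bar K=K-\beta$.

Let $\Lambda$ be any set of $N$ pixels, and identify a kernel with its matrix on $\Lambda$. The observed image is

$$y=z_\Lambda+\sigma\xi,$$

where $\xi$ is independent standard Gaussian white noise. Fix any $B\ge1$. Constants, written $C$ or implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$, may depend on $B$, the law of $x$, $L$, $\sigma_b$, the $F_\ell$ and the $h_\ell$. They never depend on the channel counts or on $\Lambda$. They depend on $\sigma$ only where $\sigma$ is said to be fixed.

### 3.2. Distribution for Fixed Weights

Let $F=F_1+\dots+F_L\subset[-R_1,R_1]^D$ and $R=R_0+2R_1$. Given $\theta$, the field $z$ is stationary and $R$-dependent. Denote its mean by $m_\theta$ and its covariance function by $K_\theta$. Let $P_\theta$ be the law of $y$ given $\theta$, and set

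$$G_\theta=\mathcal N(m_\theta\mathbf 1,V_\theta),\qquad V_\theta=K_\theta+\sigma^2I.$$

**Theorem 1.** *For all channel counts, all $\Lambda$ and all $\sigma\ge n^{-B}$,*

$$\mathbb E\,\mathrm{KL}(P_\theta\,\|\,G_\theta)\le C\,\frac N{n^2}.\tag{2}$$

*Conversely, if $h_L$ is the ReLU, $n_L\le Bn$, $0<\sigma\le1$ and $n\ge C$, then*

$$\mathbb E\,\mathrm{KL}(P_\theta\,\|\,G_\theta)\gtrsim\frac N{n^2},\qquad \mathbb E\,\mathrm{TV}(P_\theta,G_\theta)\gtrsim\min\Big\{1,\frac N{n^2}\Big\}.\tag{3}$$

All proofs are in the Appendix. When both parts apply, Pinsker's inequality shows that $\mathbb E\,\mathrm{TV}(P_\theta,G_\theta)\to0$ if and only if $N=o(n^2)$. No other Gaussian law does better in relative entropy, because $G_\theta$ matches the first two moments of $P_\theta$. Some noise is necessary at this generality: with $\pm1$ inputs, $z_\Lambda$ is discrete given $\theta$.

### 3.3. Distribution for Random Weights

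Let $P=\mathbb EP_\theta$ be the law of $y$, and let $G=\mathcal N(0,K+\sigma^2I)$ be its law under the limiting GP.

**Theorem 2.** *For all channel counts, all $\Lambda$ and all $\sigma\ge n^{-B}$,*

$$\mathrm{TV}(P,G)\le C\,\frac Nn.\tag{4}$$

*If the spectral density of $x$ has no zero, as for white noise, then (4) holds for all $\sigma\ge0$. Conversely, for every admissible input and choice of non-linearities, if $n_L\le Bn$, $0\le\sigma\le1$ and $N,n\ge C$, then*

$$\mathrm{TV}(P,G)\gtrsim\min\{1,N/n\}.\tag{5}$$

By convexity, (2) also gives $\mathrm{KL}(P\,\|\,\mathbb EG_\theta)\lesssim N/n^2$. In the range $n\lesssim N\ll n^2$, the prior is therefore still close to a mixture of stationary GPs. The mixture has a bounded number of parameters, namely $m_\theta$ and $K_\theta(r)$ for $|r|\le R$.

The network of [1] is the case $L=1$, $\sigma_b=0$, $n_0=c$, $n_1=H$, with centered input. Its first-layer weights have a fixed variance $\sigma_u^2$. In our normalization this means $h_1(u)=\mathrm{erf}(\sigma_u\sqrt{c|F_1|}\,u)$, which depends on $c$ and tends to the sign function. Our estimates are uniform over this family. Let $G^{\rm erf}=\mathcal N(0,K^{\rm erf}+\sigma^2I)$.

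**Corollary 1.** *For the network of [1], the bound (2) holds with $n=\min\{c,H\}$. The bounds (3) hold if $c\ge CH$, $H\ge C$ and $0<\sigma\le1$. For the noise levels allowed in (4),*

$$\mathrm{TV}(P,G^{\rm erf})\le C\Big(\sqrt{\frac Nc}+\frac NH\Big).$$

*If also $\sigma\le1$ and $c,H\to\infty$ in any manner, this distance tends to zero if and only if $N=o(\min\{c,H\})$.*

### 3.4. Beyond Plain Convolutions

**Resampling and skip connections.** Allow each layer to receive several earlier layers, each with its own independent weights normalized as in (1). Each incoming layer may first undergo a fixed decimation, average pooling, or upsampling with a finitely supported filter, so that all arrive at the same resolution. The output need not be stationary. We let $G_\theta$ be the Gaussian law with the mean and covariance of $P_\theta$.

**Corollary 2.** *For each such architecture and each fixed $\sigma>0$, the bound (2) holds.*

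## 4. Bayesian Inference at Finite Width

Cheng et al. ask whether the posterior of a deep network matches the GP posterior. We can compare the exact posterior means for denoising, when the image is drawn from the model (1). Define

$$\hat z=\mathbb E[z_\Lambda\mid y],\qquad \hat z_{GP}=K(K+\sigma^2I)^{-1}y,\qquad \hat z_\theta=m_\theta\mathbf 1+K_\theta V_\theta^{-1}(y-m_\theta\mathbf 1).$$

**Theorem 3.** *Fix $\sigma>0$. For every image size,*

$$\frac1N\,\mathbb E\,\big|\hat z-\hat z_{GP}\big|^2\le\frac Cn,\qquad \frac1N\,\mathbb E\,\big|\hat z-\mathbb E[\hat z_\theta\mid y]\big|^2\le\frac C{n^2}.$$

Thus GP regression remains accurate per pixel even when the two priors can be told apart. The bound improves to $n^{-2}$ when GP regression is averaged over the network's posterior for the mean and kernel.

## 5. Conclusion

A deep image prior with $n$ channels is close to its limiting GP on $o(n)$ pixels. Given its weights, it is close to a stationary GP on $o(n^2)$ pixels. Neither range can be enlarged in general. Our results hold at fixed depth, with Gaussian weights and finitely dependent inputs. Long-range inputs, and posteriors for images not drawn from the model, are not covered.

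## Appendix

We write $Y=O_*(a)$ if $\|Y\|_{L^p}\le C_pa$ for every finite $p$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. If $Y=O_*(n^{-1/2})$, then $\{|Y|>n^{-1/4}\}$ is negligible.

### A. Gram matrices

Call a random vector $\Delta$ of fixed dimension *regular* if

$$\Delta=O_*(n^{-1/2}),\qquad \mathbb E\Delta=O(n^{-1}),\qquad \mathbb E\Delta^{\otimes3}=O(n^{-2}).$$

Regularity is preserved by fixed linear maps and by adding a term $O_*(n^{-1})$.

Fix a coupling of finitely many copies of $x$. Let $X^1,X^2,\dots$ be inputs whose channels are drawn independently from this coupling. We call them *replicas* and feed them through the same network.

Fix a finite set $I_L$ of pairs (replica, pixel), and let $I_\ell$ consist of the pairs in layer $\ell$ needed to compute them. Let $\hat K^\ell$ be the Gram matrix of the vectors $\phi^{\ell,a}(t)/\sqrt{n_\ell}$, $(a,t)\in I_\ell$. Given the earlier layers, the channels of $g^\ell$ on $I_\ell$ are i.i.d. $\mathcal N(0,\hat S)$, where

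$$\hat S=\sigma_b^2\mathbf 1\mathbf 1^T+\sum_\nu\Pi_\nu\hat K^{\ell_\nu}\Pi_\nu^T\tag{6}$$

with deterministic matrices $\Pi_\nu$ and $\ell_\nu<\ell$. In (1), $\ell_\nu=\ell-1$ and $\Pi_\nu$ is $|F_\ell|^{-1/2}$ times a coordinate selection. The architectures of Section 3.4 also have the form (6).

Extend the limiting kernels to replicas as follows. Put $K^0=\mathbb E\hat K^0$, define $S$ by (6) without hats, and put $K^\ell=\mathbb E\,h_\ell(g)h_\ell(g)^T$ for $g\sim\mathcal N(0,S)$.

**Lemma 1.** *The vector $(\hat K^\ell-K^\ell)_{0\le\ell\le L}$ is regular.*

*Proof.* We use induction on $\ell$, with the additional claim that $\ker K^\ell\subset\ker\hat K^\ell$ outside a negligible event. Both claims hold for $\ell=0$, since $\hat K^0$ is an average of i.i.d. positive semidefinite matrices with mean $K^0$ and all moments.

Let $Y$ collect the errors of the layers before $\ell$. Then $\hat S-S$ is linear in $Y$. All summands in (6) are positive semidefinite, so the additional claim gives $\ker S\subset\ker\hat S$ outside a negligible event. Hence, outside a negligible event, $\hat S$ has the same range as $S$, and $\|\hat S-S\|$ is at most half the least positive eigenvalue of $S$.

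On this set of matrices, $\mathcal N(0,\hat S)$ has a positive density on the range of $S$. Differentiating the density shows that the integral of a polynomially bounded function $f$ has bounded first and second derivatives in $\hat S$. On the negligible event, the integral is bounded by a polynomial in $\|\hat S\|$. Therefore

$$\int f\,d\mathcal N(0,\hat S)=\int f\,d\mathcal N(0,S)+(\text{a linear function of }Y)+O_*(n^{-1}).\tag{7}$$

Write $\hat K^\ell-K^\ell=U+M$, where $U$ is the conditional mean given the earlier layers. By (7), $(Y,U)$ is regular. Conditionally, $M$ is an average of $n_\ell$ centered i.i.d. terms, so $M=O_*(n^{-1/2})$. With $\mathbb E'$ denoting the conditional expectation, (7) gives

$$\mathbb E'M=0,\qquad \mathbb E'M^{\otimes2}=n_\ell^{-1}\big(M_0+O_*(n^{-1/2})\big),\qquad \mathbb E'M^{\otimes3}=O_*(n^{-2})$$

for a deterministic $M_0$. A mixed third moment with one factor $M$ vanishes. One with two factors $M$ equals $n_\ell^{-1}\big(\mathbb E(Y,U)\otimes M_0+O(n^{-1})\big)=O(n^{-2})$. Thus $(Y,U+M)$ is regular.

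Finally, if $w\in\ker K^\ell$, then $w^Th_\ell(g)=0$ almost surely under $\mathcal N(0,S)$. Outside the negligible event, $\mathcal N(0,\hat S)$ is equivalent to this law, so $w\in\ker\hat K^\ell$ almost surely. ∎

**Conditional replicas.** For $A\subset\mathbb Z^D$, take replicas that are conditionally i.i.d. given $X_A$. Their channels are independent, so Lemma 1 applies. The limiting kernel is $K$ within one replica. Denote it by $K_A$ between distinct replicas. The recursion gives $K_\emptyset\equiv\beta$.

For a finite set $T$ of pixels, let $\Psi_a$ be the matrix with rows $\psi^a(t)-\mathbb E[\psi(t)\mid W,X_A]$, $t\in T$. Given $(W,X_A)$, these matrices are i.i.d. and centered. Put

$$\Sigma=(K-K_A)|_T,\qquad \Delta_{ab}=\Psi_a\Psi_b^T-\mathbf 1_{a=b}\,\Sigma.\tag{8}$$

For each fixed $J$, the array $\Delta=(\Delta_{ab})_{a,b\le J}$ is regular. To see this, take two fresh replicas $a',b'$. An entry of $\Delta_{ab}$ is the conditional expectation, given $(W,X_A,X^1,\dots,X^J)$, of

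$$\langle\psi^a(s)-\psi^{a'}(s),\,\psi^b(t)-\psi^{b'}(t)\rangle-\mathbf 1_{a=b}\,\Sigma(s,t).$$

This is a linear function of the errors in Lemma 1, which gives the bounds on the mean and the $L^p$ norms. For a product of three entries, use different fresh replicas for each factor. The factors are then conditionally independent, so the third-moment bound also follows from Lemma 1.

**The random mean and kernel.** Put $\mu=\mathbb E[\psi(0)\mid W]$, $\hat\beta=|\mu|^2$ and $Q_r=\mathrm{Cov}(\psi(0),\psi(r)\mid W)$. Then $m_\theta=\langle v,\mu\rangle$ and $K_\theta(r)=v^TQ_rv$. The same argument with $A=\emptyset$ shows that

$$\hat\beta-\beta,\qquad \langle\mu,\psi(t)\rangle-\beta,\qquad \operatorname{tr}Q_r-\bar K(r)\qquad\text{are regular.}\tag{9}$$

In particular $\mu^TQ_r\mu=O_*(n^{-1})$. Moreover,

$$\|Q_r\|_{HS}^2=\mathbb E[\Delta_{12}(0,0)\Delta_{12}(r,r)\mid W]=O_*(n^{-1}).$$

Given $W$, the variable $v^TQ_rv-\operatorname{tr}Q_r$ is centered, with $L^p$ norms at most $C_p\|Q_r\|_{HS}$. Hence $\delta_r=K_\theta(r)-\bar K(r)$ satisfies

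$$\delta_r=O_*(n^{-1/2}),\qquad \mathbb E\delta_r=O(n^{-1}),\qquad \delta_r=0\ \text{ for }|r|>R.\tag{10}$$

### B. Non-degeneracy

Call an input site $u$ *free* if $\mathbb E\,\mathrm{Var}(x(u)\mid x_A)>0$. Let $T_A$ be the set of pixels $t$ for which $t+F$ contains a free site. For $t\notin T_A$, the vector $\psi(t)$ is almost surely a function of $(W,X_A)$.

**Lemma 2.** *There is $\lambda>0$ such that $\bar K\succeq2\lambda I$ on every $\Lambda$. If $A$ has finite complement, then $K-K_A$ is positive definite on the finite set $T_A$.*

*Proof.* In layer $\ell$, let $S$ and $S_A$ be the limiting pre-activation kernels within and between replicas. The kernel $I_J\otimes(S-S_A)+\mathbf 1\mathbf 1^T\otimes S_A$ is positive semidefinite for every $J$, so $S\succeq S_A\succeq0$.

Let $q=S(t,t)>0$, and let $a_j$ be the coefficients of $h_\ell(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. Write $\circ$ for the entrywise product. By the Schur product theorem, for every $j\ge1$,

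$$K^\ell-K^\ell_A=\sum_{i\ge1}a_i^2q^{-i}\big(S^{\circ i}-S_A^{\circ i}\big)\succeq a_j^2q^{-j}\,(S-S_A)\circ S^{\circ(j-1)}.\tag{11}$$

Some $a_j$ with $j\ge1$ is nonzero in each layer. By (6), (11) and induction, $(S-S_A)(t,t)>0$ in the last layer whenever $t\in T_A$.

In the last layer choose $j\ge2$ with $a_j\ne0$. For $A=\emptyset$ every site is free, so $S-S_\emptyset$ is a nonzero, finitely supported, stationary kernel. Its spectral density $f$ is a nonzero nonnegative trigonometric polynomial, and so is positive almost everywhere. The convolution power $f^{*j}$ is then continuous and everywhere positive. By (11), $\bar K\succeq a_j^2q^{-j}(S-S_\emptyset)^{\circ j}$, which proves the first claim.

Similarly, $S^{\circ(j-1)}\succeq(S-S_\emptyset)^{\circ(j-1)}$, whose spectral density is positive almost everywhere. It is therefore at least $\varepsilon I$ on the finite set $T_A$, for some $\varepsilon>0$. Now (11) bounds $K-K_A$ below by a positive multiple of the diagonal of $S-S_A$. ∎

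### C. The local estimate

Fix $A$ and a finite set $T$, and let $\mathcal G$ be the $\sigma$-field generated by $(\theta,X_A)$. Put $\eta=\Psi_1v+\sigma\xi\in\mathbb R^T$. Given $\mathcal G$, this vector is centered. Let $p$ be its conditional density and $\Gamma$ its conditional covariance, and define

$$\rho^{\rm loc}=\eta+\Gamma\,\nabla\log p(\eta).$$

**Lemma 3.** *Suppose $n^{-B}\le\sigma\le B$ and $\Sigma+\sigma^2I\succeq\lambda_0I$ for a constant $\lambda_0>0$. Then $\|\rho^{\rm loc}\|_{L^4}\lesssim n^B$ and $\mathbb E|\rho^{\rm loc}|^2\lesssim n^{-2}$.*

*Proof.* **Step 1: truncation.** The first bound follows from $\nabla\log p(\eta)=-\mathbb E[\xi\mid\eta,\mathcal G]/\sigma$, since $\eta$ and $\Gamma$ are $O_*(1)$. We may therefore assume that $n$ is large. By Cauchy–Schwarz, we may also discard events of probability $O(n^{-4B-4})$.

Given $\Psi_1$, the vector $\eta$ is Gaussian, with bounded covariance outside a negligible event. So we may restrict to $\eta\in\mathcal B=\{u:|u|^2\le C_0\log n\}$ for a large constant $C_0$. Let $\varphi$ and $\gamma$ be the densities of $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,\Sigma+\sigma^2I)$. On $\mathcal B$ we have $\gamma\ge n^{-C}$.

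**Step 2: an expansion.** Put $\zeta_a=\Psi_av$ for $a\le J$. Given $\mathcal G$, these vectors are i.i.d. Given the matrices $\Psi_a$, they have joint law $\mathcal N(0,I_J\otimes\Sigma+\Delta)$. Write $\langle\cdot\rangle_\Delta$ for integration against this law.

Say that $f_u(\zeta)$ has *type $i$* if it is a finite sum of terms of the following form. A term is a product of $i$ factors $\partial^{\alpha_a}\varphi(u-\zeta_a)$ with distinct indices $a$, times a polynomial with bounded coefficients in $u$ and the remaining $\zeta_b$.

Such a term can be integrated explicitly. Take the joint density of the $i$ vectors $\zeta_a+\sigma\xi_a$ at points $u_a$, where the $\xi_a$ are independent standard Gaussians. Multiply by the conditional expectation of the polynomial, differentiate in the $u_a$, and set every $u_a=u$. The result is the product of two factors:

- a centered Gaussian density at $(u,\dots,u)$, whose covariance is $I_i\otimes(\Sigma+\sigma^2I)$ plus a submatrix of $\Delta$;
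- a polynomial in $u$, $\Delta$ and the inverse of that covariance.

If $u\in\mathcal B$ and $\|\Delta\|\le n^{-1/4}$, the inverse is bounded and the density is $O(\gamma(u)^i)$. Hence, for $0\le\tau\le1$,

$$\Big|\frac{d^j}{d\tau^j}\langle f_u\rangle_{\tau\Delta}\Big|\le C_j\,\|\Delta\|^j(1+|u|)^{C_j}\gamma(u)^i.$$

Put $\bar f_u(w)=\langle f_u(\cdot+w)\rangle_0$. By the heat equation, the $j$-th Taylor term at $\tau=0$ is

$$\mathcal T_j=\frac1{j!}\Big(\frac12\sum_{a,b}\nabla_{w_a}^T\Delta_{ab}\nabla_{w_b}\Big)^j\bar f_u(w)\Big|_{w=0}.$$

It is a homogeneous polynomial of degree $j$ in $\Delta$, and it depends only on the terms of degree $2j$ in $\bar f_u$. For every fixed $k$ we obtain

$$\mathbb Ef_u(\zeta)=\sum_{j<k}\mathbb E\mathcal T_j+O\big(n^{-k/2}(1+|u|)^C\gamma(u)^i\big),\qquad u\in\mathcal B.\tag{12}$$

The negligible event $\|\Delta\|>n^{-1/4}$ is absorbed in the error. Indeed, $1/\gamma(u)$ and the $L^2$ norms of $f_u(\zeta)$ and $\mathcal T_j$ are bounded by powers of $n$.

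**Step 3: the density is rarely small.** Since $p(u)=\mathbb E[\varphi(u-\zeta_1)\mid\mathcal G]$,

$$\mathbb E\Big(\frac{p(u)}{\gamma(u)}-1\Big)^{2k}=\mathbb E\prod_{a=1}^{2k}\Big(\frac{\varphi(u-\zeta_a)}{\gamma(u)}-1\Big).$$

Expand the product and apply (12) to each term. The smoothed product is $\prod_a\big(\gamma(u-w_a)/\gamma(u)-1\big)$, which vanishes to order $2k$ at $w=0$. So its Taylor terms with $j<k$ vanish, and the moment is $O(n^{-k/2}(\log n)^{C_k})$ on $\mathcal B$.

As $k$ is arbitrary, the event $p(u)<\gamma(u)/2$ is negligible, uniformly in $u\in\mathcal B$. Moreover,

$$\mathbb P\big(\eta\in\mathcal B,\ p(\eta)<\gamma(\eta)/2\big)\le\int_{\mathcal B}\gamma(u)\,\mathbb P\big(p(u)<\gamma(u)/2\big)\,du,$$

so this event can be discarded as well. With $e(u)=up(u)+\Gamma\nabla p(u)$, we conclude that

$$\mathbb E|\rho^{\rm loc}|^2\le2\int_{\mathcal B}\frac{\mathbb E|e(u)|^2}{\gamma(u)}\,du+O(n^{-2}).\tag{13}$$

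**Step 4: cancellation.** We have $e(u)=\mathbb E[\omega(\zeta_1,\zeta_2)\mid\mathcal G]$, where

$$\omega(\zeta_1,\zeta_2)=u\,\varphi(u-\zeta_1)+(\zeta_2\zeta_2^T+\sigma^2I)\nabla\varphi(u-\zeta_1).$$

Thus $\mathbb E|e(u)|^2=\mathbb Ef_u(\zeta)$ for $f_u=\omega(\zeta_1,\zeta_2)\cdot\omega(\zeta_3,\zeta_4)$, which has type 2. Its smoothed version is $\bar\omega(w_1,w_2)\cdot\bar\omega(w_3,w_4)$. Using $(\Sigma+\sigma^2I)\nabla\gamma(u)=-u\gamma(u)$, we find

$$\begin{aligned}\bar\omega(w_1,w_2)&=w_1\gamma(u-w_1)+w_2w_2^T\nabla\gamma(u-w_1)\\&=w_1\gamma(u)+(w_2w_2^T-w_1w_1^T)\nabla\gamma(u)+O(|w|^3).\end{aligned}$$

There is no constant term, so $\mathcal T_0=0$. The terms of degree 2 and 4 in the product are of two kinds.

The first kind contains the linear part of one factor, say $w_1\gamma(u)$. Replica 1 then enters $\mathcal T_1$ or $\mathcal T_2$ exactly once, through $\Delta_{1b}=\Psi_1\Psi_b^T$ with $b\in\{3,4\}$. The expectation is zero, because $\Psi_1$ is centered given $(W,X_A)$ and the other replicas.

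The second kind is the product of the two quadratic parts,

$$\sum_{a\in\{1,2\}}\ \sum_{b\in\{3,4\}}(-1)^{a+b}\big(w_aw_a^T\nabla\gamma(u)\big)\cdot\big(w_bw_b^T\nabla\gamma(u)\big).$$

The replicas are exchangeable, so the four summands contribute equally to $\mathbb E\mathcal T_2$ apart from their signs. They cancel.

Hence $\mathbb E\mathcal T_0=\mathbb E\mathcal T_1=\mathbb E\mathcal T_2=0$. Since $\Delta$ is regular, $\mathbb E\mathcal T_3=O(n^{-2}(1+|u|)^C\gamma(u)^2)$. Now (12) with $k=4$ gives

$$\mathbb E|e(u)|^2\lesssim n^{-2}(1+|u|)^C\gamma(u)^2.$$

Substituting in (13) completes the proof. ∎

### D. Proof of Theorem 1

Let $p_\theta$ be the density of $P_\theta$, and put $\rho_\theta=y-m_\theta\mathbf 1+V_\theta\nabla\log p_\theta(y)$.

**Lemma 4.** *For $n^{-B}\le\sigma\le B$ and every $s\in\Lambda$, we have $\mathbb E\rho_\theta(s)^2\lesssim n^{-2}$ and $\|\rho_\theta(s)\|_{L^4}\lesssim n^B$.*

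*Proof.* Take $A=\{u:|u-s|>2R\}$ and $T=T_A$. Given $\theta$, finite dependence yields two facts.

- If $|t-s|\le R$, then $(z(s),z(t))$ is independent of $X_A$.
- If $|t-s|>R$, then $z(s)$ is independent of $(z(t),X_A)$.

Therefore

$$\mathbb E[z(s)\mid\mathcal G]=m_\theta,\qquad \mathrm{Cov}(z(s),z(t)\mid\mathcal G)=K_\theta(t-s)\quad\text{for every }t.\tag{14}$$

The sites of $s+F$ are free, so $s\in T$. For $t\notin T$, the value $z(t)$ is $\mathcal G$-measurable, and (14) gives $K_\theta(t-s)=0$.

Extend $\xi$ to all pixels, take $X$ as the first replica, and let $f$ be smooth and compactly supported on $\mathbb R^\Lambda$. Given $\mathcal G$ and the noise outside $T$, the variable $f(y)$ is a function of $\eta=z_T-\mathbb E[z_T\mid\mathcal G]+\sigma\xi_T$. Integrating by parts in $\eta$ and using (14),

$$\mathbb E[\rho^{\rm loc}(s)f(y)\mid\theta]=\mathbb E\Big[(y(s)-m_\theta)f(y)-\sum_{t\in\Lambda}V_\theta(s,t)\,\partial_tf(y)\,\Big|\,\theta\Big].$$

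Integration by parts against $p_\theta$ shows that the right side equals $\mathbb E[\rho_\theta(s)f(y)\mid\theta]$. Thus

$$\rho_\theta(s)=\mathbb E[\rho^{\rm loc}(s)\mid y,\theta].$$

Apply Jensen's inequality and Lemma 3, whose hypothesis holds by Lemma 2. By stationarity, the constants do not depend on $s$. ∎

**Upper bound.** Adding independent noise to both laws cannot increase relative entropy, so assume $\sigma\le B$. The Gaussian logarithmic Sobolev inequality [26] states that, for a Gaussian density $q$ with covariance $V$,

$$\mathrm{KL}(p\,\|\,q)\le\tfrac12\int|V^{1/2}\nabla\log(p/q)|^2\,p.$$

Hence $\mathbb E\,\mathrm{KL}(P_\theta\|G_\theta)\le\frac12\mathbb E[\rho_\theta^TV_\theta^{-1}\rho_\theta]$.

By (10), the event $\Omega=\{\sum_r|\delta_r|\le\lambda\}$ has negligible complement. On $\Omega$, Lemma 2 gives $V_\theta\succeq\lambda I$, so the contribution is $O(N/n^2)$ by Lemma 4. Off $\Omega$, we use $V_\theta\succeq n^{-2B}I$ and the $L^4$ bound. The contribution is at most $CNn^{4B}\mathbb P(\Omega^c)^{1/2}=O(N/n^2)$. This proves (2).

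**A criterion for the lower bound.** By data processing, take $\sigma=1$. Let $\kappa_j$ be the $j$-th cumulant of $z(0)$ given $\theta$. We claim that (3) holds whenever

$$\mathbb E|\kappa_j|\gtrsim1/n\quad\text{for }j=3\text{ or }j=4.\tag{15}$$

Let $p,q$ be the one-pixel densities of $P_\theta,G_\theta$, and put $d_\theta^2=\int(\sqrt p-\sqrt q)^2$. Their first two moments agree, so $\kappa_j=\int(u-m_\theta)^j(p-q)\,du$. Cauchy–Schwarz gives $|\kappa_j|\le d_\theta\cdot O_*(1)$. By (15) and Hölder's inequality, $\|d_\theta\|_{L^{3/2}}\gtrsim1/n$.

On the other hand, $d_\theta^2\le\mathrm{KL}(p\|q)$, so (2) gives $\|d_\theta\|_{L^2}\lesssim1/n$. By the Paley–Zygmund inequality, $d_\theta\gtrsim1/n$ with probability bounded below.

Some residue class modulo $R+1$ contains $N'\ge N/(R+1)^D$ pixels of $\Lambda$. These pixels are i.i.d. under both $P_\theta$ and $G_\theta$. Hence

$$\mathrm{KL}(P_\theta\|G_\theta)\ge N'd_\theta^2,\qquad \mathrm{TV}(P_\theta,G_\theta)\ge1-(1-d_\theta^2/2)^{N'},$$

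which gives (3).

**The criterion holds for ReLU.** Let $\tau_i$ be the third central moment of $\phi^L_i(0)$ given $W$. The cumulant $\kappa_3$ is a cubic polynomial in $v$. In its Hermite expansion, the coefficient of $v_i^3-3v_i$ is $n_L^{-3/2}\tau_i$. The $L^1$ and $L^2$ norms of cubic Gaussian polynomials are comparable with absolute constants, so

$$\mathbb E|\kappa_3|\gtrsim n_L^{-3/2}\,\mathbb E\Big(\sum_i\tau_i^2\Big)^{1/2}\ge n_L^{-1}\,\mathbb E|\tau_1|.$$

Now $\mathbb E\tau_1^2$ is the expectation of a fixed polynomial in six replicas of $\phi_1^L(0)$, with $A=\emptyset$. Their limiting pre-activation covariance has diagonal $q$ and off-diagonal $q'\in[0,q)$, by the proof of Lemma 2. By (7), as $n\to\infty$,

$$\mathbb E\tau_1^2\longrightarrow\mathbb E\Big[\kappa_3\big((\sqrt{q'}Z'+\sqrt{q-q'}Z)_+\,\big|\,Z'\big)^2\Big],$$

where $Z,Z'$ are independent standard Gaussians. The conditional cumulant is continuous in $Z'$. It is positive at $Z'=0$, because $\kappa_3(Z_+)=(2\pi)^{-1/2}(\frac12+\frac1\pi)$. So the limit is positive. As $\tau_1=O_*(1)$, we get $\mathbb E|\tau_1|\gtrsim1$ for large $n$, and (15) follows. ∎

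### E. Proof of Theorem 2

**Upper bound.** By (2) and Pinsker's inequality,

$$\mathrm{TV}(P,\mathbb EG_\theta)\lesssim\sqrt N/n.\tag{16}$$

It remains to compare $\mathbb EG_\theta$ with $G$. Fix $f$ with $|f|\le1$. For symmetric sequences $\delta$ supported on $|r|\le R$ with $\sum_r|\delta_r|\le\lambda$, put

$$\Phi(m,\delta)=\int f\,d\mathcal N(m\mathbf 1,\bar K+\delta+\sigma^2I).$$

The covariance is at least $\lambda I$, and its derivatives in $\delta$ have bounded operator norm. The first parameter derivatives of the log density are therefore centered with variance $O(N)$, and the second derivatives have $L^1$ norm $O(N)$. Thus

$$|\nabla\Phi|\lesssim\sqrt N,\qquad |\nabla^2\Phi|\lesssim N.\tag{17}$$

In the expansions below, the negligible event $\Omega^c$ contributes $O(N/n)$.

Suppose $\beta=0$. Then $\mathbb Em_\theta=0$ and $\mathbb Em_\theta^2=\mathbb E\hat\beta=O(1/n)$. Expanding at $(0,0)$ and using (10) gives $\mathbb E\int f\,dG_\theta=\int f\,dG+O(N/n)$.

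Suppose $\beta>0$. Expanding in $\delta$ alone gives

$$\mathbb E\int f\,dG_\theta=\mathbb E\,\Phi(m_\theta,0)+\mathbb E[\delta\cdot\nabla_\delta\Phi(m_\theta,0)]+O(N/n).\tag{18}$$

Discard the negligible event $\hat\beta<\beta/2$, and write $m_\theta=\hat\beta^{1/2}Z$, where $Z$ is standard Gaussian given $W$. For bounded $g$, let $\bar g(b)=\mathbb Eg(\sqrt bZ)$. Differentiating the normal density shows that $|\bar g'|+|\bar g''|\lesssim\|g\|_\infty$ for $b\ge\beta/2$. By (9),

$$\mathbb Eg(m_\theta)=\bar g(\beta)+O(\|g\|_\infty/n).$$

For $g=\Phi(\cdot,0)$ we have $\bar g(\beta)=\int f\,dG$, which handles the first term of (18).

For the second term, Gaussian conditioning gives

$$\mathbb E[\delta_r\mid W,Z]=\operatorname{tr}Q_r-\bar K(r)+(Z^2-1)\,\mu^TQ_r\mu/\hat\beta.$$

The last summand is $O_*(1/n)$. Using (9) again,

$$\mathbb E[\delta_r\,g(m_\theta)]=\mathbb E\big[(\operatorname{tr}Q_r-\bar K(r))\,\bar g(\hat\beta)\big]+O(\|g\|_\infty/n)=O(\|g\|_\infty/n).$$

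By (17), the second term of (18) is $O(\sqrt N/n)$. This proves (4) for $\sigma\ge n^{-B}$.

**Removing the noise.** Assume that the spectral density of $x$ has no zero. We may assume $N\le\varepsilon n$ for a small constant $\varepsilon$, since otherwise (4) is trivial. Use one replica and $I_L=\Lambda$, so that $|I_\ell|\lesssim N$. We claim that $\hat K^\ell\succeq\lambda_\ell I$ outside a negligible event, for constants $\lambda_\ell>0$.

We use the following small-ball bound; see [27] for the method. Let $Y_1,\dots,Y_M$ be i.i.d. in $\mathbb R^k$, with $\mathbb P(|\langle w,Y_1\rangle|\ge u)\ge p$ for every unit vector $w$. If $M\ge Ck/p^2$, then

$$M^{-1}\sum_iY_iY_i^T\succeq\tfrac12pu^2I\quad\text{with probability at least }1-e^{-p^2M/C},$$

where $C$ is absolute. This is the uniform law of large numbers for the sets $\{|\langle w,\cdot\rangle|\ge u\}$, which have VC dimension $O(k)$. By Paley–Zygmund, the hypothesis holds with constants $u,p>0$ if $Y_1$ can be coupled with a copy $Y_1'$ such that, for every unit $w$,

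$$\mathbb E\langle w,Y_1-Y_1'\rangle^2\gtrsim1,\qquad \mathbb E\langle w,Y_1-Y_1'\rangle^4\lesssim1.\tag{19}$$

For $\ell=0$, take an independent copy of $x$. The first bound follows from the spectral assumption. The second follows by splitting the sum into residue classes modulo $R_0+1$, within which the terms are independent.

For $\ell\ge1$, condition on the earlier layers. By induction, $\hat S\succeq\lambda_{\ell-1}I$. Lemma 1 for single pixels and a union bound show that, outside a negligible event, every diagonal entry of $\hat S$ is within $n^{-1/4}$ of its limit. Write a channel as $g=g_0+\sqrt{\lambda_{\ell-1}}Z$ with independent white noise $Z$, and obtain $g'$ by resampling $Z$.

Given $g_0$, the differences $D_t=h_\ell(g(t))-h_\ell(g'(t))$ are independent and symmetric. Their fourth moments are bounded. The Hermite expansion gives

$$\mathbb ED_t^2\ge\frac{2\lambda_{\ell-1}}{\hat S(t,t)}\,\mathrm{Var}\,h_\ell(g(t))\gtrsim1.$$

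This proves (19), and the claim follows when $\varepsilon$ is small.

Given $(W,X)$, the image has law $\mathcal N(0,\hat K^L+\sigma^2I)$. By the claim and the score estimate used for (17), raising $\sigma\in[0,1/n]$ to $1/n$ changes $P$ by $O(\sqrt N/n^2)$ in total variation. The same holds for $G$, by Lemma 2. So (4) extends to all $\sigma\ge0$.

**Lower bound.** By data processing, take $\sigma=1$. Choose $k$ disjoint pairs $(t_j,t_j')$ of pixels of $\Lambda$ in one residue class modulo $R+1$, and put $Y_j=(y(t_j)-y(t_j'))/\sqrt2$. Under $G$ these are i.i.d. centered Gaussians of variance $w_0=\bar K(0)+1$. Under $G_\theta$ they have variance $w_0+\delta_0$ instead. At variance $w$, the expectation of $\exp(\mathrm i\,k^{-1/2}\sum_jY_j^2)$ is

$$\chi(w)=(1-2\mathrm i\,w/\sqrt k)^{-k/2}.\tag{20}$$

For $j\le3$ we have $|\chi^{(j)}|\lesssim k^{j/2}$ on $\mathbb R$, and $|\chi^{(j)}|\gtrsim k^{j/2}$ on bounded sets. For large $n$, the variance due to $v$ alone gives

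$$\mathbb E\delta_0^2\ge2\,\mathbb E\|Q_0\|_{HS}^2\ge2\,\mathbb E(\operatorname{tr}Q_0)^2/n_L\gtrsim1/n.$$

Expand $\chi$ at $w_0$, use (10), and apply (16) to these $2k$ pixels. We obtain

$$\mathrm{TV}(P,G)\ge\frac k{Cn}-\frac{C\sqrt k}n-C\Big(\frac kn\Big)^{3/2}.$$

Take $k=\lfloor\varepsilon\min\{N,n\}\rfloor$ with $\varepsilon$ small. For large $N$ and $n$ this gives (5). ∎

### F. Proofs of the corollaries

**Corollary 1.** Put $a=\sigma_u\sqrt{c|F_1|}$. Williams' formula [5] for $h_1=\mathrm{erf}(a\,\cdot)$ reads

$$K(r)=\frac2\pi\sin^{-1}\Big(\alpha\,\frac{K_x(r)}{K_x(0)}\Big),\qquad \alpha=\frac{2a^2K_x(0)}{1+2a^2K_x(0)}.$$

In the proofs of (2), (4), (5) and the criterion (15), the constants depend on the last non-linearity only through three quantities. These are its growth bound, a lower bound on one Hermite coefficient of order at least two, and a lower bound on $\beta$ when $\beta>0$. Here $|h_1|\le1$, $\beta=0$, and $a_3^2=\alpha^3/(3\pi)$ is bounded below. So those results hold uniformly in $c$.

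Since $1-\alpha\asymp1/c$, the difference $K^{\rm erf}(r)-K(r)$ is $O(c^{-1/2})$. It has exactly this order at $r=0$ and vanishes for $|r|>R_0$. Both kernels are at least $2\lambda I$, so the score estimate gives $\mathrm{TV}(G,G^{\rm erf})\lesssim\sqrt{N/c}$. Together with (4), this proves the stated upper bound.

For necessity, suppose that $N/n$ is bounded below along a subsequence. Pass to a further subsequence on which $c/H$ either tends to infinity or stays bounded. By discarding pixels, we may take $N=\lfloor\varepsilon n\rfloor$ for any sufficiently small fixed $\varepsilon$.

- If $c/H\to\infty$, then $\mathrm{TV}(G,G^{\rm erf})\to0$, while $\mathrm{TV}(P,G)\gtrsim\varepsilon$ by (5).
- If $c/H$ is bounded, a first-order expansion of (20) with $k\asymp N$ gives $\mathrm{TV}(G,G^{\rm erf})\gtrsim\sqrt\varepsilon$, while $\mathrm{TV}(P,G)\lesssim\varepsilon$.

In both cases $\mathrm{TV}(P,G^{\rm erf})$ stays away from zero.

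It remains to check (15). Averaging over $v$ and using the multilinearity of cumulants,

$$\mathbb E\kappa_4=\frac3H\,e_{11}+3\Big(1-\frac1H\Big)e_{12},\qquad e_{ij}=\mathbb E\,\kappa\big(\phi_i,\phi_i,\phi_j,\phi_j\mid W\big),$$

where $\phi_i=\phi_i^1(0)$. The numbers $e_{ij}$ do not depend on $H$. With $A=\emptyset$ and $T=\{0\}$ in (8), Wick's formula also gives

$$\mathbb E\kappa_4=3\,\mathbb E[\Delta_{11}^2-\Delta_{11}\Delta_{22}-2\Delta_{12}^2]=O(1/n).$$

Letting $H\to\infty$ shows that $e_{12}=O(1/c)$. Next, $e_{11}$ is the expectation of a polynomial in four replicas of $\phi_1$. By (7), as $c\to\infty$ it tends to the fourth cumulant of a random sign, which is $-2$. Thus $|\mathbb E\kappa_4|\gtrsim1/H$ when $c\ge CH$. ∎

**Corollary 2.** Lemma 1 was proved for the general form (6), so the array (8) is regular. For fixed $\sigma$, Lemma 3 applies with $\lambda_0=\sigma^2$, and Lemma 2 is not needed.

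An output pixel $t$ depends only on inputs within a bounded distance of $\varrho t$, where $\varrho$ is the fixed ratio of resolutions. In Lemma 4, take $A=\{u:|u-\varrho s|>R'\}$ with a large constant $R'$. Let $T$ consist of $s$ and all pixels whose receptive field meets $A^c$. Conditioning on $X_A$ again preserves the mean of $z(s)$ and its covariance with every $z(t)$, so the proof of Lemma 4 is unchanged.

The architecture commutes with translations in a sublattice. Only finitely many types of pixel $s$ therefore occur, and the constants are uniform in $s$. The logarithmic Sobolev inequality with $V_\theta\succeq\sigma^2I$ gives (2). ∎

### G. Proof of Theorem 3

Tweedie's identity $\mathbb E[z_\Lambda\mid y,\theta]=y+\sigma^2\nabla\log p_\theta(y)$ gives

$$\mathbb E[z_\Lambda\mid y,\theta]-\hat z_\theta=\sigma^2V_\theta^{-1}\rho_\theta.$$

Since $\|\sigma^2V_\theta^{-1}\|\le1$, Lemma 4 and Jensen's inequality prove the second bound.

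For the first, put $V=K+\sigma^2I$. Then $\hat z-\hat z_{GP}=\sigma^2V^{-1}\mathbb E[y-V\xi/\sigma\mid y]$. Using $\nabla\log p_\theta(y)=-\mathbb E[\xi\mid y,\theta]/\sigma$, we can write

$$\mathbb E[y-V\xi/\sigma\mid y]=\mathbb E\big[\rho_\theta+(K_\theta-\bar K)\xi/\sigma\,\big|\,y\big]+b(y)\mathbf 1,\qquad b(y)=\mathbb E[m_\theta-\beta\,\mathbf 1^T\xi/\sigma\mid y].$$

By Lemma 4 and (10), the first term on the right has mean square norm $O(N/n)$. If $\beta=0$, then $\mathbb Eb(y)^2\le\mathbb Em_\theta^2=O(1/n)$, and the bound follows.

Suppose $\beta>0$. Gaussian integration by parts, first in $v$ and then in $\xi$, gives for smooth compactly supported $f$

$$\mathbb E[m_\theta f(y)]=\sum_{t\in\Lambda}\mathbb E[\langle\mu,\psi(t)\rangle\,\partial_tf(y)]=\frac1\sigma\,\mathbb E\Big[f(y)\sum_{t\in\Lambda}\langle\mu,\psi(t)\rangle\,\xi(t)\Big].$$

Hence

$$b(y)=\frac1\sigma\,\mathbb E\Big[\sum_{t\in\Lambda}\big(\langle\mu,\psi(t)\rangle-\beta\big)\xi(t)\,\Big|\,y\Big],$$

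and (9) gives $\mathbb Eb(y)^2=O(N/n)$.

Finally, $\bar V=\bar K+\sigma^2I$ has eigenvalues bounded above and below, and

$$V^{-1}\mathbf 1=\frac{\bar V^{-1}\mathbf 1}{1+\beta\,\mathbf 1^T\bar V^{-1}\mathbf 1}.$$

So $|V^{-1}\mathbf 1|=O(1)$, and the term $b(y)\mathbf 1$ also contributes $O(N/n)$. ∎
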